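# How Small a Gap Can a Nearest-Neighbor Graph Resolve?

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples from disjoint $d$-manifolds fuse in the mutual $k$-nearest-neighbor graph once their offset falls below the neighbor radius. For $k=A\log n$, Kinger, Dyballa and Zucker locate this transition at an offset-to-fill ratio of order $A^{1/d}$. We determine how far the ratio can be lowered by any method that sees only the unweighted directed $k$NN graph. In every dimension, exact recovery of the clusters is impossible below a constant times $A^{1/d-1/2}$. For $d\ge3$ we match this exponent, for all $k$ from order $\log n$ to $n^{2/(d+2)}$, on a class that includes disjoint closed hypersurfaces with Lipschitz densities. The manifolds and their number are unknown. Thus, from dimension three on, adding neighbors improves resolution even as it fuses the graph. In dimensions one and two, the fill distance remains a barrier.

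## 1 Introduction

Under the manifold hypothesis, a cluster is a connected component of the support. Kinger, Dyballa and Zucker [1] study when a neighborhood graph respects these components. Their criterion compares the offset $\Delta$ between components with the fill distance $h$ of the sample. At degree $k\approx A\log n$, cross-component edges are absent when $\Delta/h$ exceeds an upper threshold, and they appear when it drops below a lower one. Both thresholds have order $A^{1/d}$. The band between them is read as a zone of uncertainty, and larger degrees are regarded as unable to expose further separation.

That account concerns the connected components of the graph, but a connected graph may still remember its clusters. Consider two parallel sheets at distance $\Delta$. A ball of radius $r$ centered on one meets the other in radius $\sqrt{r^2-\Delta^2}$. The two radii enclose a shell with about $k\Delta^2/r^2$ sample points, and a point of this shell is a neighbor exactly when it shares the center's sheet. Every shell is occupied once $k\Delta^2/r^2\gtrsim\log n$. Since $r\asymp hA^{1/d}$, this suggests the threshold
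$$\Delta/h\approx A^{1/d-1/2}.$$

Two difficulties separate this calculation from a theorem. First, the graph does not say which points lie in a shell, and for $d\ge3$ the shell is much thinner than the sampling gaps. Second, neighbor radii depend on the sample, so emptying one shell moves many others.

We make three contributions. We prove that no method based on the neighbor lists passes this threshold. We prove that its exponent is attained for $d\ge3$. We also observe that, for large $A$, a shared-neighbor rule on the mutual graph already resolves the whole uncertainty zone in our model.

## 2 Background

*Neighborhood graphs and separation.* Guarantees for connected components and pairwise spectral clustering require an offset at least of the order of the neighbor radius, and hence $\Delta\gtrsim h$ [1–4]. With access to coordinates, Arias-Castro, Chen and Lerman [5] reach $\Delta\gg h^2$ by local linear fitting. We ask what remains possible after coordinates and distances are discarded.

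*Geometric block models.* The closest analogue is the model of Galhotra, Mazumdar, Pal and Saha [6], in which two communities on a known sphere connect at two fixed radii; see also [7]. At logarithmic degree, [6] obtains recovery when the radii differ on the order of the radii themselves. Its obstruction, an empty annulus, is the idea behind our lower bound. Here the radii are random, the geometry is unknown, the degree may be polynomial, and the relative shell width may be polynomially small.

*Geometry from unweighted graphs.* Consistency of ordinal embedding is proved by showing that a limiting map is a similarity [8–10], as in our first step. Common-neighbor counts estimate distances comparable to the radius with relative error of order $A^{-1/2}$ [11]. Our signal has relative size near $A^{-1}$, so it needs a finer argument. Near-threshold constraints are also linearized in [12], for random geometric graphs on the sphere. Distances on one manifold are estimated below the sample spacing in [13], from graphs with independent random edges.

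## 3 Graph-Based Cluster-Separation Criterion

Fix dimensions $d<D$ and a constant $\Lambda$. Write $\Pi_p$ for the orthogonal projection onto the tangent space at $p$.

**Definition 1 (Model).** For $\Delta>0$, let $\mathcal P(\Delta)$ consist of the probability measures $\mu$ on unions $\mathcal M=\mathcal M_1\cup\dots\cup\mathcal M_K\subset\mathbb R^D$, with any $K\ge1$, such that:

- **(A1)** The $\mathcal M_a$ are compact, connected, boundaryless $C^2$ submanifolds of dimension $d$. Each has reach at least $1/\Lambda$, and their mutual distances are at least $\Delta$.
- **(A2)** On each component, $\mu$ has a $\Lambda$-Lipschitz density with values in $[1/\Lambda,\Lambda]$.
- **(A3)** $\|\Pi_p-\Pi_q\|\le\Lambda|p-q|^{1/2}$ for all $p,q\in\mathcal M$.

Condition (A3) says that components are nearly parallel where they are close. For hypersurfaces it follows from (A1), after enlarging $\Lambda$ (Lemma 12).

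Draw $X_1,\dots,X_n$ independently from $\mu$. The *true partition* groups indices by component. Let $N_i$ be the unordered set of indices of the $k$ nearest neighbors of $X_i$, with ties broken by index. A *list-based method* is any possibly randomized function of $N_1,\dots,N_n$. This covers all processing of the unweighted mutual and union graphs, as well as shared-neighbor weights. Set
$$A=\frac{k}{\log n},\qquad h=\Big(\frac{\log n}{n}\Big)^{1/d},\qquad r=\Big(\frac kn\Big)^{1/d}.$$
The realized fill distance has order $h$ with high probability [1].

### 3.1 Recovery criterion

**Theorem 2 (Threshold for recovery from neighbor lists).**

**(i)** Let $d\ge3$ and $\gamma\in(0,1/2)$. There is $A_0=A_0(D,\Lambda,\gamma)$ with the following property. If $A\ge A_0$, $k\le n^{2/(d+2)}$ and
$$\Delta/h\ \ge\ A^{1/d-1/2+\gamma},$$
then some list-based method returns the true partition with probability at least $1-1/n$, for every $\mu\in\mathcal P(\Delta)$.

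**(ii)** Let $d\ge1$. There are $c,C,\Lambda_0>0$, depending only on $d$, with the following property. If $\Lambda\ge\Lambda_0$, $A\ge1$, $k\le n^{2/3}$ and
$$0<\Delta/h\ \le\ c\,A^{1/d-1/2},$$
then there is a two-component $\mu\in\mathcal P(\Delta)$ on which every list-based method succeeds with probability at most $Cn^{-1/10}$, even if it knows $\mu$.

**Proof sketch.** For (i), we show that two well-distributed samples with the same lists have the same partition.

*Step 1: align the samples.* At scale $r$, they agree approximately up to a similarity. We divide the remaining discrepancy by its maximum and pass to a limit.

*Step 2: identify the limit.* Points just inside and just outside each neighbor ball give opposite inequalities. A mixing lemma turns these into an equation, which forces agreement at almost all points.

*Step 3: remove the exceptions.* The error at a point is controlled by the average error in its shells. A random walk along shells spreads out in boundedly many steps, so the error is small everywhere.

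The mixing and spreading lemmas hold simultaneously for all choices of radii. This is how we handle the dependence of the radii on the sample.

For (ii), we find many points that can change sheets without changing any list. The argument deletes the points that would notice the change and shows that the deletion creates no new ones. Appendix A contains the full proofs.

**Remark 3 (Scaling of the threshold).** For $d\ge3$, every fixed positive ratio $\Delta/h$ is resolved with $k=O(\log n)$. At $k=\lfloor n^{2/(d+2)}\rfloor$, the critical offset is $n^{-2/(d+2)+o(1)}$, polynomially below the fill distance. For $d\le2$, no degree in $[\log n,n^{2/3}]$ beats a constant ratio. In those dimensions the order obtained in [1] at constant $A$ is optimal.

## 4 From the Threshold to an Estimator

Appendix A.2 defines when a sample is *regular* for $\mu$, an event of probability at least $1-1/n$. The estimator in Theorem 2(i) has two steps.

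**Step 1: Find a realization.** Choose any $\mu'\in\mathcal P(\Delta)$ and any sample regular for $\mu'$ that has the observed lists.

**Step 2: Read its partition.** Return the true partition of that sample. If no realization exists, return an arbitrary partition.

By Proposition 10, all realizations give the same answer. In particular, the bracket of cluster counts over all realizations has width zero.

We do not claim that this estimator is efficient. At offsets proportional to $r$, a direct rule in the style of Jarvis and Patrick [14] suffices. Let $G_i=\{j\in N_i:i\in N_j\}$ be the mutual neighborhood of $i$.

**Proposition 4 (The mutual graph resolves the uncertainty zone).** For $d\ge1$ and $\eta>0$ there are $\vartheta,A_1>0$ such that the following holds when $A\ge A_1$, $k\le n^{2/3}$ and $\Delta\ge\eta r$. For every $\mu\in\mathcal P(\Delta)$, with probability at least $1-1/n$, joining $i$ and $j$ whenever $|G_i\triangle G_j|\le\vartheta k$ gives a graph whose components form the true partition.

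## 5 Discussion

The exponent in Theorem 2 is sharp for $d\ge3$, but four limitations remain.

1. The upper bound loses a factor $A^\gamma$, and $A_0$ comes from a compactness argument.
2. It uses the directed lists. We do not know whether the mutual graph alone attains the same exponent.
3. Conditions (A2) and (A3) are stronger than the mass bounds of [1]. The lower bound, being an example, holds under either set of conditions.
4. The lower bound concerns the exact partition and a single degree. It does not restrict methods that only count clusters, or that also use distances or several degrees, as the full algorithm of [1] does.

## References

[1] S. Kinger, L. Dyballa, S. W. Zucker. Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892, 2026.

[2] M. Brito, E. Chávez, A. Quiroz, J. Yukich. Connectivity of the mutual k-nearest-neighbor graph in clustering and outlier detection. *Statist. Probab. Lett.*, 1997.

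[3] M. Maier, M. Hein, U. von Luxburg. Optimal construction of k-nearest-neighbor graphs for identifying noisy clusters. *Theoret. Comput. Sci.*, 2009.

[4] E. Arias-Castro. Clustering based on pairwise distances when the data is of mixed dimensions. *IEEE Trans. Inform. Theory*, 2011.

[5] E. Arias-Castro, G. Chen, G. Lerman. Spectral clustering based on local linear approximations. *Electron. J. Stat.*, 2011.

[6] S. Galhotra, A. Mazumdar, S. Pal, B. Saha. Community recovery in the geometric block model. *JMLR*, 2023.

[7] Exact recovery in the geometric block model via graph repair. arXiv:2612.38401, 2026.

[8] M. Kleindessner, U. von Luxburg. Uniqueness of ordinal embedding. *COLT*, 2014.

[9] Y. Terada, U. von Luxburg. Local ordinal embedding. *ICML*, 2014.

[10] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 2017.

[11] V. Dani, J. Díaz, T. Hayes, C. Moore. Reconstruction of random geometric graphs: breaking the Ω(r) distortion barrier. arXiv:2107.14323.

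[12] Graph matching in random geometric graphs II: information-theoretic limits. arXiv:2612.38487, 2026.

[13] H. Huang, P. Jiradilok, E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432, 2026.

[14] R. Jarvis, E. Patrick. Clustering using a similarity measure based on shared near neighbors. *IEEE Trans. Comput.*, 1973.

[15] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

[16] V. Koltchinskii, D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.*, 2002.

[17] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[18] P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.*, 2008.

[19] F. Beckman, D. Quarles. On isometries of Euclidean spaces. *Proc. Amer. Math. Soc.*, 1953.

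[20] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.

---

**Appendix overview.** Sections A.2–A.4 prove Theorem 2(i). Section A.5 proves (ii) independently. Section A.6 proves Proposition 4 and the claim about hypersurfaces.

## A Proof of Theorem 2

### A.1 Notation and assumptions

Put
$$\epsilon=1/A,\qquad t=\epsilon^{1-\gamma},\qquad \kappa=\epsilon/t=\epsilon^\gamma,\qquad \nu=\frac nk\,\mu,\qquad \hat\nu=\frac1k\sum_i\delta_{X_i}.$$
Let $a_i$ be the component of $X_i$ and $R_i$ its $k$th-neighbor distance. Members of $N_i$ lie within distance $R_i$ of $X_i$. All other points except $X_i$ lie at distance at least $R_i$.

We write $B_L$ for the open ball of radius $L$ about $0$ in $\mathbb R^d$, and $de$ for surface measure on the unit sphere. In A.2–A.4, constants depend on $D,\Lambda,\gamma$, and on $L$ once it is fixed. By (A1) and (A2), each component has mass bounded below, so $K$ is bounded.

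### A.2 The neighborhood scale

Let $\mathcal C$ consist of the sets $\mathcal M_a\cap\{q_1<0,\dots,q_{2d+4}<0\}$, where the $q_l$ are polynomials of degree at most two. This class has bounded VC dimension. For a finite combination $\phi$ of its indicators, define
$$\|\phi\|_*=\inf\Big\{\sum_l|c_l|\max(\nu(S_l),t):\ \phi=\sum_lc_l1_{S_l},\ S_l\in\mathcal C\Big\}.$$

**Definition 5 (Regular sample).** A sample in $\mathcal M$ is regular if, for all $S\in\mathcal C$, all such $\phi$ and all $m\ge0$,
$$|\hat\nu(S)-\nu(S)|\le C_0\big(\sqrt{\epsilon\nu(S)}+\epsilon\big),\tag{R1}$$
$$\int(|\phi|-m)_+\,d\hat\nu\le\int(|\phi|-m)_+\,d\nu+C_0\sqrt\kappa\,\|\phi\|_*.\tag{R2}$$

**Lemma 6 (Regularity).** For a suitable $C_0$ and all $A\ge1$, the sample is regular with probability at least $1-1/n$.

*Proof.* The relative VC inequality [15, Thm. 5.1] bounds the deviation of empirical frequencies by $C(\sqrt{\mu(S)\log n/n}+\log n/n)$, uniformly on $\mathcal C$, with probability at least $1-n^{-3}$. This is (R1).

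For (R2) we use the convex-hull argument from margin bounds [16]. Rational coefficients give a pointwise dense countable subclass, so the suprema below are measurable. Fix $m$, and let $Y$ be the supremum of $\int(|\phi|-m)_+\,d(\hat\nu-\nu)$ over $\|\phi\|_*\le1$. Symmetrization and contraction [17, Ch. 11] remove the 1-Lipschitz function $(|\cdot|-m)_+$. The remaining expression is linear in $\phi$, so, with independent random signs $\sigma_i$,
$$\mathbb EY\le2\,\mathbb E\sup_{S\in\mathcal C}\frac{|\sum_i\sigma_i1_S(X_i)|}{k\max(\nu(S),t)}.$$
On (R1), the coefficient vectors have squared norm at most $C/(kt)$. There are at most $n^C$ traces on the sample, and for each trace only the smallest denominator matters. The sub-Gaussian maximal inequality gives $\mathbb EY\le C\sqrt\kappa$. The complement of (R1) contributes at most $2n^{-2}/(kt)$.

Bousquet's inequality [17, Thm. 12.5] implies that a supremum of centered sums of functions $0\le g\le b$ with $n\mathbb Eg^2\le v$ exceeds $2\mathbb EY+\sqrt{2vu}+2bu$ with probability at most $e^{-u}$. Since $|\phi|\le1/t$ and $\int|\phi|\,d\nu\le1$, we may take $b=v=1/(kt)$. Take $u=8\log n$ and a union bound over $m\in n^{-2}\mathbb Z\cap[0,1/t]$. Rounding $m$ costs at most $2/(nk)$, and homogeneity gives (R2) for all $\phi$. ∎

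Through A.4, we consider sequences of regular samples with $A\to\infty$ and $r\to0$, and we pass to subsequences freely. Applying (R1) to balls shows that $R_i\asymp r$ and that every component has fill distance $O(r\epsilon^{1/d})$.

**Local coordinates.** To *blow up* at an index $o$, put the origin at $X_o$, take $R_o$ as the unit of length, and identify the tangent space with $\mathbb R^d\times\{0\}$. Write $x_j\in\mathbb R^d$ for the tangential coordinate of $X_j$.

A manifold with reach bounded below is, within a fixed distance of each of its points, a single graph with bounded second derivatives [18]. Hence each component that stays at bounded rescaled distance is, on bounded sets, the graph of a function $F_a$ with Hessian $O(r)$. Put $z_a=F_a(0)$. By (A3), $|\nabla F_a(0)|\le C\sqrt{r|z_a|}$. Therefore
$$|F_a(x)-z_a|\le C\big(\sqrt{r|z_a|}+r\big),\qquad |x|\le L+2.\tag{1}$$
These components converge to parallel planes, some of which may coincide. By (A2) and (R1), the restrictions of $\nu$ and $\hat\nu$ to component $a$ converge to $\lambda_a\,dx$ for a constant $\lambda_a>0$.

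The total limit measure is invariant under tangential translations. The mass of a ball centered on one of the planes is continuous and strictly increasing in its radius. Consequently $R_j$ converges locally uniformly to a constant on each plane. On the plane through the origin, that constant is $1$.

**Lemma 7 (Neighborhoods detect proximity).** For any sequences of indices $i,j$,
$$|G_i\triangle G_j|/k\to0\quad\Longleftrightarrow\quad|X_i-X_j|/r\to0.$$

*Proof.* Assume $R_i\ge R_j$, blow up at $i$, and let $X_j\to w$, possibly infinite. If $w=0$, the points of $G_i\triangle G_j$ other than $i,j$ approach finitely many spheres about the origin. These have limiting mass zero.

If $w\ne0$ is finite, choose a closed ball inside
$$\{x\in\mathbb R^d:\langle x,w\rangle\le0,\ 1-|w|^2<|x|^2<1\}.$$
On this ball $|x|<1<|x-w|$. The points of component $a_i$ over it therefore eventually lie in $G_i\setminus G_j$, and they have positive limiting mass. If $w$ is infinite, use any closed ball in $B_1$. ∎

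### A.3 Thin shells

Assume $d\ge3$. In a blow-up, fix $L\ge3$ and a set of the components at bounded distance. Let $J$ be the indices on their graphs over $B_L$. For one such component $b$, and **arbitrary** radii $\varrho_i$ tending uniformly to $1$, define
$$\chi_i(y)=t^{-1}1\{\varrho_i<|y-x_i|<\varrho_i+t\},\qquad P(i,j)=k^{-1}\chi_i(x_j)1\{a_j=b\}\quad(i,j\in J).$$
We call $P$ a *shell matrix*. Viewed as a function on the graph of $F_b$, each $\chi_i$ satisfies $\|\chi_i\|_*\le C$.

Apply (R1) to the intersection of a shell with $B_L$ and a cube. After division by $t$, the error is $O(\sqrt\kappa)$. Thus, uniformly in $i$ and over uniformly bounded, uniformly Lipschitz $\psi$,
$$\sum_jP(i,j)\psi(x_j-x_i)=\lambda_b\int_{x_i+e\in B_L}\psi(e)\,de+o(1).\tag{2}$$
The domain of integration always contains a cap of angular radius $\pi/3$.

We also need the overlap of two shells. Let $|x-x'|=s>0$. In cylindrical coordinates, the image of Lebesgue measure under $y\mapsto(|y-x|,|y-x'|)$ has density
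$$|S^{d-2}|\,\varrho\varrho'\,\xi^{d-3}/s.$$
Here $\xi$ is the altitude over side $s$ of the triangle with sides $\varrho,\varrho',s$, and the density is zero if no such triangle exists. As $d\ge3$, and using the trivial bound $C/t$ for close centers,
$$\int\chi_i\chi_{i'}\le\frac{C}{|x_i-x_{i'}|+t}.\tag{3}$$
Let $\Gamma(s)$ be the density at $\varrho=\varrho'=1$. It is the density of $de*de$. The overlap equals $\Gamma(|x_i-x_{i'}|)+o(1)$, uniformly away from distances $0$ and $2$.

**Lemma 8 (Mixing).** Let $\alpha,\beta$ be uniformly bounded on $J$. Suppose that $k^{-1}\sum_i\alpha_i\delta_{x_i}\to\bar\alpha\,dx$ and $k^{-1}\sum_{a_j=b}\beta_j\delta_{x_j}\to\bar\beta\,dx$ weakly. Then
$$\frac1k\sum_{i,j}\alpha_iP(i,j)\beta_j\to\iint\bar\alpha(x)\bar\beta(x+e)\,dx\,de.$$

*Proof.* The functions $\phi_n=k^{-1}\sum_i\alpha_i\chi_i$ converge to $\phi=\bar\alpha*de$ against continuous test functions. Expand $\|\phi_n\|_2^2$ as a sum over pairs. By (R1), a ball of radius $s$ has empirical mass at most $C(s^d+\epsilon)$. A dyadic sum in (3) then shows that pairs within distance $\eta$ contribute at most $C(\eta^{d-1}+\kappa)$. Pairs whose distance is within $\eta$ of $2$ contribute $O(\eta)+o(1)$. Hence
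$$\|\phi_n\|_2^2\to\iint\bar\alpha(x)\bar\alpha(x')\Gamma(|x-x'|)\,dx\,dx'=\|\phi\|_2^2.$$
So $\phi_n\to\phi$ in $L^2$, and also in $L^1$ because the supports are bounded.

Choose a fixed combination $g$ of indicators of open cubes with $\|\phi-g\|_1\le\eta$. Since $\|\phi_n-g\|_*$ is bounded, (R2) with $m=0$ gives
$$\limsup\frac1k\sum_{j\in J,\ a_j=b}|\phi_n-g|(x_j)\le C\eta.$$
Also $k^{-1}\sum_{a_j=b}\beta_jg(x_j)\to\int\bar\beta g$. Let $\eta\to0$. ∎

**Lemma 9 (Spreading).** Let $P$ be a sum of boundedly many shell matrices, and let $p=\lceil1/\gamma\rceil+1$. If $f\ge0$ is uniformly bounded on $J$ and $k^{-1}\sum_jf_j\to0$, then $\max_i(P^pf)_i\to0$.

*Proof.* Row sums of $P$ are bounded. A shell meets a ball of radius $s$ in volume at most $Cts^{d-1}$. By (R1), each row therefore gives that ball mass at most $C(s^{d-1}+\kappa)$.

Fix $i$ and a constant $\omega\ge1$. Start from $\pi_1=P(i,\cdot)$, whose entries are at most $m_1/k$ with $m_1=C/t$. Define
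$$m_{q+1}=\omega(1+\kappa m_q),\qquad \pi_{q+1}=\min(\pi_qP,\ m_{q+1}/k)$$
entrywise. For $q\le p$, the measure $\pi_q$ has bounded total mass. It gives a ball of radius $s$ mass at most
$$C\min\{s^{d-1}+\kappa,\ m_q(s^d+\epsilon)\}.$$
Sum over dyadic $s\in[t,4L]$, using the first bound for $s\ge\kappa$ and the second otherwise. This gives
$$\sup_{x\in B_L}\sum_j\frac{\pi_q(j)}{|x-x_j|+t}\le C(1+\kappa m_q).$$

Now $(\pi_qP)(j)=\phi(X_j)/k$ for a combination $\phi$ of shells with $\|\phi\|_*\le C$. By (3) and the last display, $\int\phi^2d\nu\le C(1+\kappa m_q)$. By (R2), the mass removed in forming $\pi_{q+1}$ is at most
$$\int(\phi-m_{q+1})_+\,d\hat\nu\le\frac{\int\phi^2d\nu}{m_{q+1}}+o(1)\le\frac C\omega+o(1).$$
Since $\kappa^{p-1}\le t$, we have $m_p\le C\omega^p$. Thus, uniformly in $i$,
$$(P^pf)_i\le C\omega^p\,k^{-1}\sum_jf_j+C/\omega+o(1).$$
Take the limit along the sequence, and then let $\omega\to\infty$. ∎

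### A.4 Recovery above the threshold

**Proposition 10 (Uniqueness).** Under the hypotheses of Theorem 2(i), let $X,X'$ be regular samples for $\mu,\mu'\in\mathcal P(\Delta)$. If they have the same lists, they have the same true partition.

*Proof.* If no $A_0$ works, there is a sequence of counterexamples with $A\to\infty$. Along it, the hypotheses give
$$r^2\le1/k\le\epsilon,\qquad(\Delta/r)^2\ge\epsilon^{1-2\gamma}.\tag{4}$$
By symmetry, we may assume that some cluster of $X$ meets two clusters of $X'$. That cluster is connected by steps of length $o(r)$. Hence there are indices $o,o'$ with $|X_o-X_{o'}|=o(r)$, $a_o=a_{o'}$ and $a'_o\ne a'_{o'}$. Blow up both samples at $o$. Primes refer to $X'$.

**Step 1: alignment.** Call a component *thin* if $z_a\to0$. Call a sequence of indices *near* if its points stay bounded and lie on thin components.

Both samples have the same mutual graph. By Lemma 7, the maps $x_j\mapsto X'_j$ on near indices are asymptotically equicontinuous. Their domains become dense. By the Arzelà–Ascoli argument, they converge locally uniformly to a continuous $\Phi:\mathbb R^d\to\mathbb R^D$ with $\Phi(0)=0$. Its image is connected and lies in finitely many parallel planes, so it lies in $\mathbb R^d\times\{0\}$. Thus indices near for $X$ are near for $X'$, and the converse holds by symmetry.

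The radii of near indices tend to $1$ in both samples. Equality of the lists gives $|\Phi(x)-\Phi(y)|\le1$ when $|x-y|<1$, and the reverse inequality when $|x-y|>1$. By continuity, $\Phi$ preserves unit distances. The Beckman–Quarles theorem [19] states that any such self-map of $\mathbb R^d$, $d\ge2$, is an isometry. We choose coordinates in which $\Phi$ is the identity.

Form a bipartite graph on the thin components of the two samples, joining $a$ to $a'$ if some near index has these two labels. We take the subsequence so that every other pair of labels eventually leaves each bounded set. Let $I\cup I'$ be the connected piece containing $a_o$. It contains both $a'_o$ and $a'_{o'}$.

Choose $L\ge3$ so that each of its edges has a witness over $B_L$. Let $J$ be the indices over $B_L$ on the components in $I$. Up to a boundary layer of width $o(1)$, these are also the indices of $X'$ over $B_L$ on the components in $I'$.

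Apply to $X'$ a similarity of $\mathbb R^d$ that minimizes $\max_J|x'_j-x_j|$, scaling the normal coordinates by the same factor. It tends to the identity. Put
$$u_j=x'_j-x_j,\qquad H=\max_{a\in I,\,a'\in I'}\max(|z_a|,|z'_{a'}|),\qquad\delta=\max\big(\max_J|u_j|,\ H^2\big)\to0.$$
Since $I'$ has at least two elements, $H\ge c\Delta/r$. By (4), $t=o(\delta)$ and $r=o(H)$. By (1), uniformly on $J$,
$$|X_i-X_j|^2=|x_i-x_j|^2+|z_{a_i}-z_{a_j}|^2+o(\delta),\tag{5}$$
and likewise for $X'$. We will show that both terms defining $\delta$ are $o(\delta)$.

**Step 2: a limiting equation.** Choose $\varsigma=o(\delta)$ such that $t$ and the error in (5) are $o(\varsigma)$. For $b\in I$, take the shell matrices with radii
$$\varrho_i=\big(R_i^2-|z_{a_i}-z_b|^2\pm\varsigma\big)^{1/2}.$$
Let $P^\pm$ be their sums over $b$. By (5), $P^-(i,j)>0$ implies $j\in N_i$, and $P^+(i,j)>0$ implies $j\notin N_i$.

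Set $U_i=u_i/\delta$ and $V_i=(R_i'^2-R_i^2)/\delta$. Let $Z_a$ be the limits of $z_a/\sqrt\delta$, translated so that $\sum_I\lambda_aZ_a=0$. Define $Z'_{a'}$ in the same way, and abbreviate $Z_i=Z_{a_i}$ and $Z'_i=Z'_{a'_i}$. On the supports of $P^\pm$, (5) gives $R_i'^2-|X_i'-X_j'|^2=\delta(E_{ij}+o(1))$, where
$$E_{ij}=V_i-2\langle U_i-U_j,x_i-x_j\rangle+|Z_i-Z_j|^2-|Z'_i-Z'_j|^2.$$
Because the lists agree,
$$E_{ij}\ge-o(1)\ \text{ if }P^-(i,j)>0,\qquad E_{ij}\le o(1)\ \text{ if }P^+(i,j)>0.\tag{6}$$
By (2), every row of each matrix is nonzero, so the $V_i$ are bounded.

Give index $i$ the mark $(a_i,a'_i,U_i,V_i)$. The empirical measure of positions and marks converges to a multiple of $dx\,\pi_x$ on $B_L$, where $\pi_x$ is a probability law on marks. For almost every $x$, the two labels have laws proportional to $(\lambda_a)$ and $(\lambda'_{a'})$. In particular, $Z$ and $Z'$ have mean zero under $\pi_x$.

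Apply Lemma 8 to products of continuous functions of position and mark. It shows that the measures on pairs with weights $P^\pm(i,j)/k$ have the same limit. Up to a constant, this limit is $dx\,de$ on the unit pairs $(x,y=x+e)$ in $B_L$, with independent marks from $\pi_x$ and $\pi_y$. Both inequalities in (6) pass to the limit. Writing tildes for the mark at $y$, we obtain almost surely
$$V-2\langle U-\tilde U,x-y\rangle+|Z-\tilde Z|^2-|Z'-\tilde Z'|^2=0.\tag{7}$$

**Step 3: solving the equation.** We use the following observation twice.

$(*)$ If $g(x)=\tilde g(y)$ for almost every unit pair in $B_L$, then $g$ and $\tilde g$ equal the same constant almost everywhere.

Indeed, the pairs $(y+e,y+e')$ have positive density among pairs in $B_{L-1}$ at distance less than $2$. So $g$ is constant on $B_{L-1}$. Every point of $B_L$ has an open set of unit neighbors there. This determines $\tilde g$, and then $g$.

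*Heights.* Center (7) in each of the two independent marks. All terms that depend on only one mark vanish, leaving
$$\langle Z,\tilde Z\rangle-\langle Z',\tilde Z'\rangle=0.$$
Let $\mathcal Z$ and $\mathcal Z'$ be the spans of the $Z_a$ and of the $Z'_{a'}$. The left side is a nondegenerate bilinear form on $\mathcal Z\oplus\mathcal Z'$. Let $W_x$ be the span of the values of $(Z,Z')$ under $\pi_x$. It projects onto both summands, and $W_x\perp W_y$ for this form. Hence
$$2\max(\dim\mathcal Z,\dim\mathcal Z')\le\dim W_x+\dim W_y\le\dim\mathcal Z+\dim\mathcal Z'.$$
All four dimensions are therefore equal, and $W_x=W_y^\perp$. By $(*)$, $W_x$ is a constant subspace $W=W^\perp$. It is thus the graph of a linear isometry $T:\mathcal Z\to\mathcal Z'$, and $Z'=TZ$ almost surely.

*Positions.* Equation (7) now reads $V=2\langle U-\tilde U,x-y\rangle$. By symmetry $V=\tilde V$. Independence and $(*)$ show that $V$ is a constant $2s$. Two independent copies of $U$ at $x$ have the same inner product with a set of directions of positive measure. So $U$ is a bounded function of $x$, and $w(x)=U(x)-sx$ satisfies
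$$\langle w(x+e)-w(x),e\rangle=0.\tag{8}$$

We claim that $w$ is an infinitesimal rigid motion, meaning an affine map with skew linear part. Mollification preserves (8) on a slightly smaller ball, so first let $w$ be smooth. Fix $x\in B_{3/2}$, let $M$ be the Jacobian of $w$ at $x$, and put $q(e)=\langle Me,e\rangle$. Differentiating (8) in $e$ with $x+e$ held fixed gives
$$w(x+e)-w(x)=-M^{\mathsf T}e+q(e)e.$$
If $\langle e,e'\rangle=1/2$, then $x+e$ and $x+e'$ form a unit pair, and (8) yields
$$2q(e-e')=q(e)+q(e').$$
The same identity with $e'$ replaced by $e-e'$ forces $q(e)=q(e')$. Steps of angle $\pi/3$ connect the sphere, so $q$ is a constant $q_x$.

It follows that $M=q_x\mathrm{Id}+\Omega$ with $\Omega$ skew, and that $w(x+e)=w(x)+\Omega e$. Differentiating along the sphere gives $q_{x+e}=0$ whenever $x+e\in B_{3/2}$. Every point of $B_{3/2}$ has this form. The Jacobian is therefore skew throughout $B_{3/2}$, so $w$ is an infinitesimal rigid motion there.

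This conclusion survives removal of the mollifier. Subtract the motion. If $w$ vanishes on $B_l$, then (8) makes it vanish on $B_{l+1}\cap B_L$, which proves the claim. We conclude that
$$U=\bar U(x):=v+\Omega x+sx$$
for a fixed vector $v$ and a fixed skew matrix $\Omega$.

**Step 4: from most points to all points.** Define
$$f_i=|U_i-\bar U(x_i)|+|Z'_i-TZ_i|.$$
By Step 3, $k^{-1}\sum_Jf_i\to0$. For a shell pair with $a_j=b$, expansion gives $E_{ij}=\psi_i(x_j-x_i,b)+O(f_j)+o(1)$, where
$$\psi_i(e,b)=V_i-2s+|Z_i|^2-|Z'_i|^2+2\langle U_i-\bar U(x_i),e\rangle+2\langle Z'_i-TZ_i,TZ_b\rangle.$$
By (6), the negative part of $\psi_i$ is at most $Cf_j+o(1)$ on the support of $P^-$. The same holds for its positive part on the support of $P^+$. With $P=P^++P^-$, equation (2) gives
$$\sum_{b\in I}\int_{x_i+e\in B_L}|\psi_i(e,b)|\,de\le C(Pf)_i+o(1).$$

The domain contains a cap of fixed size. The $TZ_b$ affinely span $\mathcal Z'$, because they span it linearly and have weighted mean zero. By equivalence of norms on affine functions, the left side is at least $cf_i$. Thus $f\le CPf+o(1)$ uniformly. Iterating $p$ times and applying Lemma 9 gives $\max_Jf_i\to0$.

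The heights take finitely many values, so eventually $Z'_i=TZ_i$ for every $i\in J$. Each edge of the connected graph on $I\cup I'$ has a witness in $J$. Hence all the $Z_a$ coincide, as do all the $Z'_{a'}$. Since $z_{a_o}=z'_{a'_o}=0$, this means $H^2=o(\delta)$.

Finally, the similarity $x\mapsto\exp(-\delta(s\,\mathrm{Id}+\Omega))x-\delta v$ carries every $x'_j$ to within $o(\delta)$ of $x_j$. By minimality, $\max_J|u_j|=o(\delta)$. This contradicts the definition of $\delta$. ∎

*Proof of Theorem 2(i).* By Lemma 6, the true sample is regular with probability at least $1-1/n$. On this event the estimator of Section 4 finds a realization, and by Proposition 10 its partition is the true one. ∎

### A.5 Failure below the threshold

Let $S$ be a unit-rate Poisson process on $\mathbb R^d$. We use the Mecke formula [20, Thm. 4.4]: for $F\ge0$, summing over ordered $m$-tuples $\mathbf y$ of distinct points of $S$,
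$$\mathbb E\sum_{\mathbf y}F(\mathbf y,S\setminus\mathbf y)=\int\mathbb EF(\mathbf y,S)\,d\mathbf y.$$

Let $\ell\le k/1000$ be a positive integer and put $\theta=1+\ell/k$. For $y\in\mathbb R^d$, let $Q(y)$ count the points of $S\setminus\{y\}$ within distance $|y|$ of $y$. Define $Q^\pm(y)$ in the same way with radius $\theta^{\pm1/d}|y|$. Write $v(y)$ for the volume of a ball of radius $|y|$, and let $\tau_1<\tau_2<\cdots$ be the values of $v$ on $S$.

Call $S$ *gapped* if
$$\tau_{k+1}>\theta\tau_k,\quad\text{and every }y\in S\text{ has }Q^+(y)<k\text{ or }Q^-(y)\ge k.$$
A point inserted at the origin of a gapped configuration has all its neighbor relations, in both directions, decided with a margin.

**Lemma 11 (Probability of a gap).** For all sufficiently large $\ell$, the probability that $S$ is gapped is at least $\frac12e^{-883\ell}$.

*Proof.* Put $S_0=\{y\in S:k-5\ell\le Q(y)<k+95\ell\}$. Consider five events.

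- **(a)** Every half-space through the origin contains at most $55\ell$ points of $S_0$.
- **(b)** Every $y\in S$ with $Q(y)<k-5\ell$ has $Q^+(y)<k$.
- **(c)** Every $y\in S$ with $Q(y)=k+m$ and $m\ge95\ell$ has $Q^-(y)\ge k+3m/4$.
- **(d)** $\tau_{k+110\ell}\le3k$, and $\tau_{j+5\ell}-\tau_j>3\ell$ for $k\le j\le k+110\ell$.
- **(e)** The set $\{y\in\mathbb R^d:k-65\ell\le Q(y)<k+155\ell\}$ has volume at most $880\ell$.

Along a ray from the origin, the balls $B(y,|y|)$ are nested. Hence $Q$ is a rate-one Poisson process in the variable $v$. The time it spends in $w$ consecutive levels has the $\mathrm{Gamma}(w)$ law. The volume in (e) therefore has mean $220\ell$, and (e) has probability at least $3/4$.

For (a), take a cone occupying a fraction $p$ of the directions, and put $w=100\ell$. By Mecke, the number of points of $S_0$ in the cone has mean $pw$. Inserting one point changes $Q$ by at most one. So Mecke and Jensen's inequality over directions bound the second factorial moment by $p^2(w+1)(w+2)$. The variance is thus $O(\ell)$. Every half-space lies in one of finitely many fixed cones with $p\le0.52$. By Chebyshev's inequality, (a) has probability $1-o(1)$ as $\ell\to\infty$.

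For (b), the difference $Q^+-Q$ is Poisson with mean $v\ell/k$ and is independent of $Q$. The expected number of violations with $Q=k-m$ is at most
$$2^{-m}\int_0^\infty\frac{e^{-v}v^{k-m}}{(k-m)!}\,e^{v\ell/k}\,dv\le2^{-m}e^{2\ell}.$$
The sum over $m>5\ell$ tends to zero.

For (c), the expected number of points with $Q=k+m$ is one. Given this value, $Q-Q^-$ is binomial with mean at most $(k+m)\ell/k\le m/80$. It exceeds $m/4$ with probability at most $e^{m/80}2^{-m/4}$, and the sum over $m\ge95\ell$ tends to zero.

Event (d) has probability $1-o(1)$ by Chernoff bounds for Gamma variables. All five events therefore hold together with probability at least $1/2$.

On their intersection, first delete $S_0$, which has at most $110\ell$ points. Let $\tau'_k$ be the new $k$th value of $v$. Next delete the points with $v\in(\tau'_k,\theta\tau'_k]$. By (d), there are at most $5\ell$ of them. Call the result $S'$.

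Each ball $B(y,|y|)$ lies in a half-space through the origin, so it loses at most $60\ell$ points. Since $\frac34\cdot95>60$, events (b) and (c) show that $S'$ is gapped. All deleted points lie in
$$\Omega(S')=\{y:k-65\ell\le Q_{S'}(y)<k+95\ell\}\cup\{y:\tau'_k<v(y)\le\theta\tau'_k\}.$$
This set is determined by $S'$. By (d) and (e), its volume is at most $883\ell$. Summing over the possible deleted sets, Mecke gives
$$\frac12\le\sum_{m\ge0}\frac{(883\ell)^m}{m!}\;\mathbb P(S\text{ is gapped}).\qquad∎$$

*Proof of Theorem 2(ii).* We may assume that $n$ is large.

**The example.** Fix a smooth convex body in the upper half-space of $\mathbb R^{d+1}$ whose bottom face is a $d$-dimensional disc in the boundary hyperplane. Raise it by $\Delta/2$. Let $\mathcal M_1$ be its boundary, let $\mathcal M_2$ be the mirror image, and let $\mu$ be uniform on their union. By Lemma 12, $\mu\in\mathcal P(\Delta)$ for $\Lambda\ge\Lambda_0(d)$.

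Call an index *free* if reflecting that one point changes no list. We show that there are many free indices.

**Many points have a gap.** First take a Poisson sample of mean size $n$. The projections of the points on the two faces form a homogeneous Poisson process on the disc. Chernoff bounds and $k\ge\log n$ give constants $c_1,C_1$ such that, with probability at least $1-1/n$:

- every point has at least $k+1$ others within distance $C_1r$;
- every face point has fewer than $k$ other face points within projected distance $c_1r$.

Take $\ell=\lfloor10^{-4}\log n\rfloor$. For a point $x$ over the central half of the disc, center the other projected face points at $x$. Call $x$ a *candidate* if this configuration satisfies both of the following:

- the condition on $Q^\pm(y)$ holds for all its points with $|y|\le C_1r$;
- $\tau_{k+1}>\theta\tau_k$, unless fewer than $k$ points lie within $C_1r$.

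This property depends only on the points within $3C_1r$ of $x$. It holds whenever an extension of the process to $\mathbb R^d$ is gapped, and being gapped is scale invariant.

Consider a cube containing one projected point on average. By Mecke and Lemma 11, its number $Y$ of candidates has $\mathbb EY\ge n^{-1/10}$. Also $\mathbb EY^2\le2$, so $\mathbb P(Y>0)\ge n^{-1/5}/2$. We can place at least a constant times $r^{-d}\ge n^{1/3}$ such cubes at mutual distances greater than $6C_1r$. Their outcomes are independent. With probability at least $1-1/n$, there are at least $n^{1/10}$ candidates.

**Candidates are free.** Remove a candidate $x$. A point farther than $C_1r$ from both $x$ and its reflection would list neither. For any other point $y$, let $\varrho_y\ge c_1r$ be its $k$th projected neighbor distance among the face points. Let $|y|$ denote its projected distance to $x$. The gap condition gives
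$$\big||y|^2-\varrho_y^2\big|\ge(1-\theta^{-2/d})\varrho_y^2\ge c_2r^2/A>\Delta^2,$$
provided $c$ is small enough.

Passing from projected to ambient distances increases each squared distance by an amount in $[0,\Delta^2]$. The same is true of each order statistic. So whether $y$ lists $x$ does not depend on the sheet of $x$, and the rest of its list is determined by that choice. The gap between $\tau_k$ and $\tau_{k+1}$ fixes the list of $x$ in the same way. Thus $x$ is free.

**Conclusion.** The Poisson sample has exactly $n$ points with probability of order $n^{-1/2}$. Hence the original sample has at least $n^{1/10}$ free indices with probability $1-O(n^{-1/2})$.

Reveal every point up to reflection. The labels remain independent and uniform. Given the lists as well, they are uniform over the compatible label vectors. Each free index supplies a different compatible vector, and at most two vectors induce any one partition. The success probability is therefore at most $2n^{-1/10}+O(n^{-1/2})$. ∎

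### A.6 Consequences and extensions

*Proof of Proposition 4.* Lemma 7 holds for every sequence of regular samples and every $d\ge1$. Arguing by contradiction, there are $\vartheta>0$ and then $\eta'>0$ such that, for large $A$, every regular sample satisfies
$$|X_i-X_j|\le\eta'r\ \Longrightarrow\ |G_i\triangle G_j|\le\vartheta k\ \Longrightarrow\ |X_i-X_j|<\eta r.$$
The second implication excludes links between components. The first connects each component once its fill distance $O(rA^{-1/d})$ is below $\eta'r/3$. Lemma 6 gives the stated probability. ∎

**Lemma 12 (Disjoint hypersurfaces approach tangentially).** If $D=d+1$, then (A1) implies (A3) with a constant depending only on $d$ and $\Lambda$.

*Proof.* It suffices to treat close points. On a single component, the reach bound makes $\Pi_p$ Lipschitz.

Let $p\in\mathcal M_a$ and $q\in\mathcal M_b$ with $a\ne b$, and let $q^*$ be the nearest point of $\mathcal M_a$ to $q$. The signed distance to $\mathcal M_a$ has bounded Hessian in the tube of radius $1/(2\Lambda)$. It has constant sign on $\mathcal M_b$ near $q$.

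Follow a straight line in a graph chart of $\mathcal M_b$ at $q$, with any unit initial velocity. The distance $g(u)$ to $\mathcal M_a$ satisfies
$$0\le g(u)\le g(0)+g'(0)u+Cu^2$$
on a fixed interval about zero. Taking $u=\pm\sqrt{g(0)}$ gives $|g'(0)|\le C\sqrt{g(0)}$. Since $g'(0)$ is the inner product of the velocity with a unit normal at $q^*$, we obtain $\|\Pi_q-\Pi_{q^*}\|\le C|p-q|^{1/2}$. Finally $|p-q^*|\le2|p-q|$, and the Lipschitz bound on $\mathcal M_a$ completes the proof. ∎
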